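# Fourier Neural Operators as Generators of Non-Markovian Processes: Optimal Sizes for Approximation in Law

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how large a mirror-padded Fourier neural operator (MFNO) with Brownian input must be to generate the law of a process with memory. The error $\epsilon$ is measured in a Wasserstein distance on path space. We consider scalar SDEs with smooth, uniformly elliptic coefficients that depend on the solution and its running integral. The optimal size is $\epsilon^{-o(1)}$ if the memory enters only the drift, and $\epsilon^{-2/7+o(1)}$ whenever it enters the volatility. For fractional Brownian motion with Hurst index $H>1/2$, it is $\epsilon^{-1/H}$ up to logarithms. The upper bounds for SDEs combine unbiased randomization with a coupling on Wiener space. The lower bounds follow from a limit on the information that an MFNO can share between nearby time intervals.

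## 1 Introduction

### 1.1 Overview

Models with memory are common in finance and the sciences, and they are mostly used through simulation. Lee, Kim and Park (2025) proposed the MFNO as a fast generator of their sample paths. They showed that an MFNO can approximate the map from a Brownian path to the corresponding solution, with no bound on the size of the network.

A generator, however, need not return the solution that belongs to its own input. Only the distribution of its output matters. We therefore ask how large an MFNO must be for the *law* of its output to lie within $\epsilon$ of the target. Our main object is the path-dependent SDE

$$
dX(t)=b(X(t),Y(t))\,dt+\sigma(X(t),Y(t))\,dB(t),\qquad Y(t)=\int_0^tX(s)\,ds,\qquad X(0)=x_0. \tag{1.1}
$$

Both test equations of Lee, Kim and Park have this form. The first has memory in the drift, and the second has memory in the volatility.

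The question is particular to the architecture. The output of an MFNO at time $t$ is a function of $t$, the current value $B(t)$, and finitely many Fourier coefficients. Since $B(t)$ bypasses the frequency cutoff, even a small network has infinite-dimensional output. Counting dimensions gives no lower bound.

On the other hand, this pointwise branch cannot form running integrals on time scales finer than the cutoff. If $\sigma$ depends on $Y$, the resulting error appears in the quadratic variation, where a change of measure cannot remove it.

### 1.2 Main contributions

First, we prove a dichotomy for (1.1) in Theorem 3.1. If $\sigma$ does not depend on $Y$, the size is subpolynomial in $1/\epsilon$. In every other case the optimal exponent is $2/7$. Thus $W$ Fourier modes, with subpolynomial depth and channel dimension, give error $W^{-7/2+o(1)}$.

Second, we give a construction that attains this order. On a time step of length $h$, we replace each running integral by a one-sample Monte Carlo estimate. This changes the path by $h^{3/2}$ relative to the Brownian scale $h^{1/2}$. Because the error is unbiased, it changes the path law only by $(h^{3/2})^2h^{1/2}=h^{7/2}$, although the two laws may be mutually singular.

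Third, we prove a general lower bound for processes in which nearby time windows share more information than they do for Brownian motion. It gives the matching exponent $2/7$. It also gives the sharp exponent $1/H$ for fractional Brownian motion (fBM) with $H>1/2$ (Theorem 3.7).

### 1.3 Related literature

**Neural operators.** Lee, Jang and Park (2026) extended MFNO universality to stochastic Volterra equations. Eigel and Miranda (2024) and Shi et al. (2026a) analyzed pathwise approximation through chaos expansions. Emulating a numerical scheme by Fourier layers goes back to Kovachki et al. (2021), and Zenner et al. (2026) emulate Picard iteration for controlled ODEs. Lanthaler and Stuart (2023) and Lanthaler (2024) proved lower bounds for worst-case and generic operators. Shi et al. (2026b) bounded the pathwise error caused by a narrow lifting layer. We know of no earlier matching bounds for generating the law of a given SDE.

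**Approximation in law.** Approximations of a diffusion supported on an $n$-dimensional subspace have order at most $1/2$ (Creutzig et al., 2009). Alfonsi et al. (2014) obtained Wasserstein order almost $2/3$ for the continuous Euler scheme, and Hamaguchi and Taguchi (2024) treat functional equations. Beskos and Roberts (2005) represent certain scalar Markov diffusions exactly by finitely many Brownian bridges. This is the closest precedent for the subpolynomial case.

The closest technique is Davie's (2014) coupling of polynomial perturbations of Gaussian vectors; see also Flint and Lyons (2015). Lemmas 3.2 and 3.3 carry that idea from grid values to entire paths. Randomized quadrature in SDE schemes appears in Kruse and Wu (2019), and measure-preserving rotations of the noise in Cruzeiro et al. (2004).

**Transport and information.** We use Talagrand's (1996) inequality with Marton's (1996) successive coupling. The lower bound is a common-information argument in the spirit of Gács and Körner (1973). Bailey and Telgarsky (2018) extract extra randomness by folding maps, as we do.

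Section 2 describes what an MFNO can and cannot compute. Section 3 proves the two main theorems, and Section 4 lists the cases that remain open.

## 2 Model architecture

### 2.1 Mirror-padded FNOs and their size

Let $T=\pi$, and let $B$ be a scalar Brownian motion. For $f\in C[0,T]$, let $\mathcal Mf$ be its even $2\pi$-periodic extension. Fix a Lipschitz, non-polynomial activation $\varrho\in C^3(\mathbb R)$. Constants $c,C>0$ may change from line to line.

**Definition 2.1.** An MFNO with depth $L$, $d$ channels and cutoff $W$ is a map $\mathcal N(f)=Qv_L|_{[0,T]}$, where $v_0=R\,\mathcal Mf$ and

$$
v_l(t)=\varrho\Big(A_lv_{l-1}(t)+c_l(t)+\sum_{|k|\le W}P_l(k)\widehat v_{l-1}(k)e^{ikt}\Big)\in\mathbb R^d .
$$

The biases $c_l$ are continuous periodic functions, and $P_l(-k)=\overline{P_l(k)}$. Let $\Lambda\ge3$ be the least such bound on the operator norms of all matrices and the supremum norms of all biases. We set

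$$
\operatorname{size}(\mathcal N)=Ld^2(W+1)\cdot L\log\Lambda .
$$

The first factor counts the weights. The second accounts for the number of digits that the layers can amplify.

We use exact Fourier coefficients. The order-$N$ network of Lee, Kim and Park, applied to interpolated Brownian motion, converges to this operator as both grids are refined. Our upper bounds therefore hold for their network at all sufficiently high resolutions.

For random elements of $L^2[0,T]$, define

$$
\mathcal W(X,X')=\inf\mathbb E\min\big(1,\|X-X'\|_{L^2}\big),\qquad
S_X(\epsilon)=\inf\{\operatorname{size}(\mathcal N):\mathcal W(\mathcal N(B),X)\le\epsilon\}.
$$

The first infimum is over all couplings.

**Lemma 2.1.** *Let $\mathcal N$ have size $S$, and let $K\ge1$ and $0<\epsilon<1$. There is a family of at most $\exp(CS\log(2SK/\epsilon))$ continuous functions $\Phi:[0,T]\times\mathbb R\to\mathbb R$ with the following property. Whenever $\|f\|_\infty\le K$, some member satisfies $|\mathcal N(f)(t)-\Phi(t,f(t))|\le\epsilon$ for all $t$.*

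*Proof.* Put $\Theta=C\Lambda d(W+1)$. By induction, $\|v_l\|_\infty\le K\Theta^{l+1}$. Regard the retained Fourier coefficients as free parameters; they consist of at most $2Ld(W+1)$ real numbers. The output is then a function of $(t,f(t))$ that is $\Theta^{L+2}$-Lipschitz in these parameters for the maximum norm. Round each parameter to a multiple of $\epsilon\Theta^{-L-2}$ and count the possible values. ∎

### 2.2 Cell programs

Let $n$ be a multiple of $3$. Put $h=T/n$ and $t_i=ih$, and call $I_i=(t_i,t_{i+1}]$, $0\le i<n$, the cells.

**Definition 2.2.** A *program* of length $m$ is a sequence of random functions $g_1,\dots,g_m$ on $[0,T]$, called registers. Each register is one of the following:

1. $B$, or a bounded deterministic function;
2. a step function whose cell values are new independent uniform variables on $[0,1]$;
3. a sum or product of two earlier registers, or the positive part of one;
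4. the step function with value $\sum_ja_{i-j}h^{-1}\int_{I_j}g$ on $I_i$, where $g$ is an earlier register and $|a_k|\le1$.

The last instruction includes cell averages and sums over all preceding cells.

**Lemma 2.2.** *Suppose that, with probability at least $1-p$, all registers are bounded by $M\ge n+m$. Then some MFNO satisfies*

$$
L,\ d,\ \log\Lambda,\ W/n\le C(m\log M)^C,\qquad \mathcal W(\mathcal N(B),g_m)\le p+C/M .
$$

*Proof.* On functions bounded by $M+1$, each instruction is $3M$-Lipschitz in the supremum norm. Hence errors of size $\epsilon_0=(4M)^{-m-1}$ in the individual instructions change no register by more than $1/M$. We may assume $\|B\|_\infty\le M$. Each of the first three steps below increases $m$ and $\log M$ at most polynomially in $m\log M$, and we update $\epsilon_0$ after each step.

*Step 1: uniform variables.* Divide each cell into $m$ equal intervals. Integrating $B$ against a suitably normalized Haar function on each interval gives independent standard normal variables $\xi_{ik}=\int e_{ik}'\,dB$. Here the $e_{ik}$ are orthonormal in the Cameron–Martin space. Instructions 1, 3 and 4 compute the $\xi_{ik}$.

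Replace the uniform variables by $U_{ik}=\operatorname{dist}(2^q\xi_{ik},2\mathbb Z)$, with $q=\lceil Cm\log M\rceil$. On the event $\max|\xi_{ik}|\le M$, this takes $O(q)$ foldings of the form $x\mapsto|x|-2^j$.

To justify the replacement, resample each $\xi_{ik}$ conditionally on $\lfloor2^q\xi_{ik}\rfloor$, obtaining $\xi_{ik}'$. Then $B'=B+\sum(\xi'_{ik}-\xi_{ik})e_{ik}$ is a Brownian motion, and $\|B'-B\|_\infty\le Cnm2^{-q}\le\epsilon_0$. Given $B'$, the $U_{ik}$ are independent, and each is within total variation $C2^{-q}(1+|\xi'_{ik}|)$ of uniform. With probability $1-O(1/M)$, they therefore coincide with a uniform family independent of $B'$.

*Step 2: positive parts.* For $|x|\le1$, iterate $y\mapsto(3y-y^3)/2$ starting from $y=x$. After $O(\log(1/\epsilon'))$ iterations, $\big|xy-|x|\big|\le\epsilon'$. After rescaling, this replaces positive parts by sums and products.

*Step 3: instruction 4.* Extend all registers by zero to the torus. For $B$, this means multiplying $\mathcal MB$ by $\mathbf 1_{[0,T]}$. Multiplying by indicator functions before and after the instruction, we may fix the residues of $i$ and $j$ modulo $3$. Then $k=i-j$ ranges over one residue class.

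The arcs $((k-\frac32)h,(k+\frac32)h)$ of this class tile the torus. Take the step function equal to $a_k$ on the $k$th arc, with $a_n=0$. Convolve it with a Gaussian of variance $h^2/(C\log(1/\epsilon_0))$, and truncate the Fourier series at $W=C'n\log(1/\epsilon_0)$. The result is within $\epsilon_0^3$ of $a_k$ on $[(k-1)h,(k+1)h]$. Convolution with it, divided by $h$, executes the instruction to the required accuracy.

*Step 4: layers.* Choose $s,s'$ with $\varrho'(s)\ne0$ and $\varrho''(s')\ne0$. For $|\tau x|\le1$,

$$
x=\frac{\varrho(s+\tau x)-\varrho(s)}{\tau\varrho'(s)}+O(\tau x^2),\qquad
x^2=\frac{\varrho(s'+\tau x)+\varrho(s'-\tau x)-2\varrho(s')}{\tau^2\varrho''(s')}+O(\tau|x|^3).
$$

Thus one layer with $O(m)$ channels can copy all registers and execute a sum, a product or a band-limited convolution. Counting the copies as instructions, it suffices to take $\log(1/\tau)=O(m^2\log M)$.

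Deterministic registers enter as biases. Finally, approximate these biases boundedly and almost everywhere by continuous functions. By dominated convergence, the change in $\mathcal W$ can be made arbitrarily small. ∎

In our applications the biases can be taken piecewise linear with $n^{1+o(1)}$ pieces. Counting their parameters would not change any exponent.

## 3 Convergence analysis

### 3.1 Path-dependent SDEs

We fix $x_0\in\mathbb R$ and assume the following.

**(A1)** The function $b$ is smooth, and each of its derivatives of positive order is bounded.

**(A2)** The function $\sigma$ is smooth and bounded, each of its derivatives is bounded, and $\inf\sigma>0$.

**Theorem 3.1.** *Let $X$ solve (1.1) under (A1) and (A2). The following hold as $\epsilon\to0$.*

*(i) If $\partial_y\sigma\equiv0$, then $S_X(\epsilon)=\epsilon^{-o(1)}$.*

*(ii) Otherwise,*

$$
\frac{c\,\epsilon^{-2/7}}{\log(1/\epsilon)}\le S_X(\epsilon)\le\epsilon^{-2/7-o(1)} .
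$$

*The upper bound is attained with $L,d,\log\Lambda=\epsilon^{-o(1)}$.*

The proof uses five lemmas. The first two concern perturbations of a Brownian motion $w$ on $[0,1]$.

Let $\mathcal H$ be the Cameron–Martin space, $D$ the Malliavin derivative and $\delta$ its adjoint. We use two standard facts, valid also for Hilbert-valued functionals (Nualart, 2006, Sections 1.4 and 1.5). On the sum of the chaoses of order at most $q$, each Sobolev norm $\|\cdot\|_{r,p}$ is bounded by a constant times the $L^2$ norm. Also, $\delta$ is bounded from $\mathbb D^{r+1,p}$ to $\mathbb D^{r,p}$ for $1<p<\infty$. The constants depend only on $q,r,p$.

**Lemma 3.2.** *Let $Z$ take values in a finite-dimensional subspace of $\mathcal H$ and have chaos order at most $q$. Suppose $\mathbb E\|Z\|_{\mathcal H}^2\le\lambda^2\le1$. For every $k\ge1$ and bounded measurable $\phi$,*

$$
\Big|\mathbb E\phi(w+Z)-\sum_{j<k}\frac1{j!}\mathbb E\big[\phi(w)\,\delta^j(Z^{\otimes j})\big]\Big|\le C_{q,k}\lambda^k\|\phi\|_\infty .
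$$

*Proof.* Both terms are integrals of $\phi$ against finite measures, so we may take $\phi$ smooth and cylindrical. Let $\chi$ and $\tilde\chi$ be smooth cutoffs of $\|DZ\|_{HS}^2$. We take $\chi=1$ below $1/16$ and $\chi=0$ above $1/8$, and we take $\tilde\chi=1$ below $1/6$ and $\tilde\chi=0$ above $1/4$.

For $0\le s\le1$, put $u_s=\tilde\chi\,(I+sDZ)^{-1}Z$. Where $\chi\neq0$, the chain rule gives

$$
\partial_s\phi(w+sZ)=\langle D[\phi(w+sZ)],u_s\rangle_{\mathcal H}.
$$

Let $g(s)=\mathbb E[\chi\,\phi(w+sZ)]$. Define $N_0=\chi$ and $N_{j+1}=\partial_sN_j+\delta(N_ju_s)$. By locality, each $N_j$ vanishes where $\chi$ does. Integration by parts then gives $g^{(j)}(s)=\mathbb E[\phi(w+sZ)N_j]$.

All Sobolev norms of $\partial_s^iu_s$ are $O(\lambda^{i+1})$. By induction, those of $\partial_s^iN_j$ are $O(\lambda^{i+j})$. Hence $|g^{(k)}|\le C\lambda^k\|\phi\|_\infty$.

Direct differentiation gives $g^{(j)}(0)=\mathbb E[\phi\,\delta^j(\chi Z^{\otimes j})]$. Apply Taylor's formula to $g$. We may then replace $\chi$ by $1$, since Markov's inequality shows that every Sobolev norm of $1-\chi$ is $O(\lambda^k)$. ∎

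From now until the end of Lemma 3.5, $n$ is large and

$$
\eta=\sqrt h,\qquad K=(\log n)^{2/3}.
$$

The symbol $\lesssim$ denotes inequality up to a factor $CK^C$. A random function is $\tilde O(\eta^k)$ if each $L^p$ norm of its supremum is $\lesssim\eta^k$. For a random function $g$ on $[0,1]$, put

$$
\mathcal C(g)=\inf\mathbb E\min\big(1,\ \|g-w'\|_{L^2}^2+\eta^{-4}|g(1)-w'(1)|^2\big),
$$

where the infimum is over couplings with a Brownian motion $w'$. The endpoint has a larger weight because its errors accumulate from cell to cell.

Let $U=(U_1,U_2,\dots)$ be independent uniform variables, independent of $w$, and put $U_0=1$. We use three classes of functions of $\theta\in[0,1]$. Each contains the constants, $\theta$ and $w$, and is closed under sums and products.

- $\mathcal P$ is generated by also allowing $g\mapsto\int_0^\theta g$ and $g\mapsto g(1)$.
- $\mathcal A$ is generated by also allowing $\mathbf 1\{U_l<\theta\}$, $g\mapsto g(U_l)$ and $g\mapsto\int_0^1g$.
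- $\mathcal Q$ is generated by allowing all of these.

Taylor expansions of (1.1) lie in $\mathcal P$, whereas programs can compute $\mathcal A$. To pass from $P\in\mathcal P$ to its *sampled version* $\widehat P\in\mathcal A$, replace each occurrence of $\int_0^\theta g$ by $\mathbf 1\{U_l<\theta\}g(U_l)$, with a new index $l$ each time. Then $\mathbb E[\widehat P(\theta)\mid w]=P(\theta)$.

We call a function *tame* if it is a linear combination of finitely many fixed elements of $\mathcal Q$ with coefficients $\lesssim1$ in absolute value.

**Lemma 3.3.** *Suppose that $\eta^{-3}V$ and $\eta^{-4}V(1)$ are tame, and that $\mathbb E[V(\theta)\mid w]=0$ for all $\theta$. Then $\mathcal C(w+V)\lesssim\eta^{12-\kappa}$ for every $\kappa\in(0,1)$.*

*Proof.* Let $\Pi_jg$ be the piecewise linear function that vanishes at $0$ and agrees with $g$ at the positive multiples of $2^{-j}$. For fixed $U$, every element of $\mathcal Q$ has bounded chaos order and bounded moments. It is also $\frac12$-Hölder in each $L^p$ between the finitely many points $U_l$ that it uses. These facts follow by induction on its construction. Therefore, uniformly in $U$,

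$$
\mathbb E\big[\|\Pi_jV\|_{\mathcal H}^2\mid U\big]\lesssim\eta^62^j,\qquad
\mathbb E\big[\|V-\Pi_jV\|_{L^2}^2\mid U\big]\lesssim\eta^62^{-j}.
$$

For $j=0$, the first bound improves to $\eta^8$.

Choose $j_*$ with $2^{j_*}\asymp\eta^{-6+\kappa}$ and put $Z=\Pi_{j_*}V$. Replacing $V$ by $Z$ preserves the endpoint and costs $\lesssim\eta^{12-\kappa}$.

Apply Lemma 3.2 for fixed $U$, with $\lambda^2\lesssim\eta^\kappa$ and $k$ large, and average over $U$. The first-order term vanishes because $\mathbb E[Z\mid w]=0$. Thus the law of $w+Z$ is within total variation $O(\eta^{20})$ of the signed measure with Wiener density $1+p$, where

$$
p=\sum_{2\le i<k}\frac1{i!}\,\mathbb E\big[\delta^i(Z^{\otimes i})\mid w\big].
$$

If $\phi$ depends only on $\Pi_jw$, duality shows that $\mathbb E[\phi\,\delta^i(Z^{\otimes i})]$ is unchanged when $Z$ is replaced by $\Pi_jZ$. Consequently,

$$
\big\|\mathbb E[p\mid\Pi_jw]\big\|_2\lesssim a_j,\qquad a_0=\eta^8,\qquad a_j=\eta^62^{\min(j,j_*)}\quad(j\ge1).
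$$

Each $L^r$ norm of $p$, for $r<\infty$, is $\lesssim\eta^\kappa$. Hence the probability density $\rho$ proportional to $1+p\mathbf 1_{\{|p|\le1/2\}}$ is within $O(\eta^{20})$ of $1+p$ in $L^2$. It remains to couple a path $\tilde w$ with density $\rho$ to a Brownian motion.

Relative entropy is at most the $\chi^2$-divergence. So the law of $\Pi_j\tilde w$ has relative entropy $\lesssim a_j^2$ with respect to that of $\Pi_jw$. Talagrand's inequality states that $W_2^2(\nu,\gamma)\le2\operatorname{KL}(\nu\|\gamma)$ for a standard Gaussian measure $\gamma$ in any dimension.

Successively in $j$, couple the level-$j$ Schauder coefficients of $\tilde w$ optimally to a standard Gaussian vector, conditionally on the earlier levels. These Gaussian vectors are independent and define a Brownian motion $w'$. By the chain rule for entropy, the mean squared distance at level $j$ is $\lesssim a_j^2$.

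The level-$j$ Schauder functions have disjoint supports and $L^2$ norms at most $2^{-j}$. Only level $0$ affects the endpoint. Hence

$$
\big(\mathbb E\|\tilde w-w'\|_{L^2}^2\big)^{1/2}\lesssim\sum_j2^{-j}a_j\lesssim\eta^6,\qquad
\mathbb E|\tilde w(1)-w'(1)|^2\lesssim\eta^{16}. \qquad ∎
$$

We next associate a driving path with any bounded measurable path $f$ starting at $x_0$. For a base point $a$, let

$$
\varphi(x,y)=\int_a^x\frac{dv}{\sigma(v,y)},\qquad \beta=\frac b\sigma-\frac{\partial_x\sigma}2+x\,\partial_y\varphi .
$$

With $y_f(t)=\int_0^tf$, define

$$
\mathcal D(f)(t)=\varphi(f(t),y_f(t))-\varphi(x_0,0)-\int_0^t\beta(f,y_f)\,ds .
$$

This does not depend on $a$, and Itô's formula gives $\mathcal D(X)=B$.

Suppose that $(f,y_f)(t_i)=z=(x,y)$, and write $f(t_i+h\theta)=x+\eta\sigma(z)u(\theta)$ on the next cell. Taking $a=x$, the increment of $\mathcal D(f)$ from $t_i$ to $t_i+h\theta$ is $\eta G(u)(\theta)$, where

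$$
G(u)(\theta)=\int_0^{u(\theta)}\frac{\sigma(z)\,dv}{\sigma(x+\eta\sigma(z)v,\,y_\theta)}-\eta\int_0^\theta\beta\big(x+\eta\sigma(z)u(s),\,y_s\big)\,ds \tag{3.1}
$$

and $y_\theta=y+\eta^2x\theta+\eta^3\sigma(z)\int_0^\theta u$. Let $\mathcal B=[-K,K]\times[-KT,KT]$.

**Definition 3.1.** A *local rule of order $r$* is a finite sum $u_z=w+\sum_{k\ge1}\eta^ku_{k,z}$ with the following properties.

1. Each $u_{k,z}$ is a linear combination of fixed elements of $\mathcal A$. Its coefficients are smooth in $z$, with all derivatives of polynomial growth.
2. The coefficients of $\sigma(z)u_{1,z}$ are Lipschitz in $z$.
3. $\sup_{z\in\mathcal B}\mathcal C(G(u_z))=O(\eta^{2r})$.

**Lemma 3.4.** *There are local rules of every order $r<6$. If $\partial_y\sigma\equiv0$, there are local rules of every order.*

*Proof.* Taylor's formula in (3.1) gives an expansion $G(u)=u+\sum_{k\ge1}\eta^kG_k(u)$ to any order, with $G_k(w)\in\mathcal P$. The constant in the remainder is polynomial in $K$ and $\|u\|_\infty$. The first terms have the following form:

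- $G_1(u)=-\frac12\partial_x\sigma(z)\,u^2-\beta(z)\theta$;
- $G_2(u)$ is a polynomial in $(\theta,u)$ minus $\mu\int_0^\theta u$, where $\mu=\sigma(z)\partial_x\beta(z)$;
- $G_3(u)$ is a polynomial in $\theta$, $u$, $\int_0^\theta u$ and $\int_0^\theta u^2$.

*Removing the integral from $G_2$.* Let $\mathsf Ag(\theta)=\int_0^\theta g-\theta g(1)/2$. This operator is bounded in the supremum norm. For $g\in\mathcal H$,

$$
\langle\mathsf Ag,g\rangle_{\mathcal H}=\int_0^1\big(g-g(1)/2\big)g'=0 .
$$

Thus $e^{s\mathsf A}$ is orthogonal on $\mathcal H$ and preserves Wiener measure. Moreover, $\|e^{s\mathsf A}g-g\|_\infty\le C|s|(\|g\|_{L^2}+|g(1)|)$ for $|s|\le1$. For $\tilde G=e^{\eta^2\mu\mathsf A}G$, it follows that

$$
\mathcal C(G(u))\lesssim\mathcal C(\tilde G(u)).
$$

In the expansion of $\tilde G$, we have $\tilde G_1=G_1$ and $\tilde G_3=G_3+\mu\mathsf AG_1$. The term $\tilde G_2=G_2+\mu\mathsf A$ is a polynomial in $(\theta,u,u(1))$.

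*The general rule.* Invert this expansion order by order. We obtain $F=w+\sum_{k=1}^7\eta^kF_k$, with $F_k\in\mathcal P$, such that $\tilde G(F)=w+\tilde O(\eta^8)$. By the description above, $F_1$ and $F_2$ are polynomials in $(\theta,w,w(1))$. Also, $F_3(1)$ is a polynomial in $w(1)$, $\int_0^1w$ and $\int_0^1w^2$. All three lie in $\mathcal A$. Define

$$
u_z=w+\eta F_1+\eta^2F_2+\eta^3\big[\widehat F_3+\theta\big(F_3(1)-\widehat F_3(1)\big)\big]+\sum_{k=4}^7\eta^k\widehat F_k .
$$

Then $u_z=F+v$, where $v=\sum_{k=3}^7\eta^kV_k$ satisfies $\mathbb E[v\mid w]=0$ and $V_3(1)=0$.

Substitute $F+v$ into the degree-seven Taylor polynomial of $\tilde G$, and let $V$ be the part that is linear in $v$. This gives

$$
\tilde G(u_z)=w+V-\tfrac12\eta^7\partial_x\sigma(z)V_3^2+\tilde O(\eta^8).
$$

The linear map $v\mapsto V$ does not depend on $U$, so $\mathbb E[V\mid w]=0$. Also, $V-\eta^3V_3$ is $\eta^4$ times a tame function. Hence Lemma 3.3 applies to $V$.

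The remaining terms are $\tilde O(\eta^7)$, and their value at $\theta=1$ is $\tilde O(\eta^8)$. They contribute $\lesssim\eta^{12}$ to the cost. This gives every order $r<6$. The Lipschitz requirement holds because

$$
\sigma u_{1,z}=b\,\theta+\tfrac12\sigma\,\partial_x\sigma\,(w^2-\theta). \tag{3.2}
$$

*The case $\partial_y\sigma\equiv0$.* The first integral in (3.1) is now an increasing function of $u(\theta)$ alone. Let $\psi$ be its inverse. By Girsanov's theorem, $G(\psi(w))$ is a Brownian motion under the density

$$
\mathcal E=\exp\Big(\eta\int_0^1\beta\,dw-\frac{\eta^2}2\int_0^1\beta^2\,d\theta\Big),
$$

where $\beta$ is evaluated as in (3.1) with $u=\psi(w)$. Here $|\beta|\le C(K+\eta\|w\|_\infty)$. Thus Novikov's condition holds and $\mathcal E$ is bounded in $L^2$ for large $n$.

Fix $m\ge3$. Taylor's formula gives $\mathcal E=1+\sum_{k=1}^m\eta^kp_k$ with an $L^1$ error $\lesssim\eta^{m+1}$, and $\mathbb Ep_k=0$. Each stochastic integral in $p_k$ has the form $\int_0^1w^jN\,dw$, where $N$ is absolutely continuous and $N,N'\in\mathcal P$. By Itô's formula, it equals

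$$
\frac{w(1)^{j+1}N(1)}{j+1}-\int_0^1\Big(\frac{w^{j+1}N'}{j+1}+\frac j2w^{j-1}N\Big)d\theta .
$$

Hence $p_k\in\mathcal P$. Put $\bar p_k=\widehat p_k-\mathbb E[\widehat p_k\mid U]$, so that $\mathbb E[\bar p_k\mid w]=p_k$.

Let $\mathcal R$ be the class of polynomials in $U_l$, $\mathbf 1\{U_l<U_{l'}\}$ and $w(U_l)$. It contains the $\bar p_k$ and the covariances $U_l\wedge U_{l'}$. Work with $U$ fixed. By Wick's formula, the chaos components $f_j$ of $f\in\mathcal R$ also lie in $\mathcal R$. A centered $f$ is therefore the divergence of the field $\sum_{j\ge1}Df_j/j$. This field has the form $\sum_lc_l\,(\theta\wedge U_l)$ with $c_l\in\mathcal R$, so it lies in $\mathcal A$.

Choose fields $Z_1,\dots,Z_m$ of this form recursively by $\delta(Z_k)=\bar p_k-q_k$. Here $Z=\sum_k\eta^kZ_k$, and $q_k$ is the coefficient of $\eta^k$ in $\sum_{j\ge2}\delta^j(Z^{\otimes j})/j!$. This is possible because $q_k$ is a centered element of $\mathcal R$ involving only $Z_1,\dots,Z_{k-1}$.

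Apply Lemma 3.2 and average over $U$. The law of $w+Z$ is then within total variation $\lesssim\eta^{m+1}$ of the law with density $\mathcal E$. Let $u_z$ be the Taylor polynomial of degree $m$ in $\eta$ of $\psi(w+Z)$. Then $G(u_z)=G(\psi(w+Z))+\tilde O(\eta^{m+1})$, and so $\mathcal C(G(u_z))\lesssim\eta^{m+1}$. Since $Z_1=\beta(z)\theta$, identity (3.2) holds again. ∎

**Lemma 3.5.** *Suppose there is a local rule of order $r\ge3$. Then there are MFNOs $\mathcal N_n$ with $L,d,\log\Lambda,W/n\le n^{o(1)}$ and*

$$
\mathcal W(\mathcal N_n(B),X)\le n^{-(r+1)/2+o(1)} .
$$

*Proof.* Let $u^i_z$ be the rule evaluated at $w_i(\theta)=(B(t_i+h\theta)-B(t_i))/\eta$ and an independent copy of $U$. Write $\bar z=(\bar x,\bar y)$ for the projection of $z$ onto $\mathcal B$. Starting from $z_0=(x_0,0)$, define

$$
z_{i+1}=z_i+\Gamma_i(\bar z_i),\qquad
\Gamma_i(z)=\Big(\eta\sigma(z)u_z^i(1),\ hx+\eta^3\sigma(z)\int_0^1u_z^i\Big).
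$$

Put $X^n(0)=x_0$ and $X^n(t_i+h\theta)=\bar x_i+\eta\sigma(\bar z_i)u^i_{\bar z_i}(\theta)$ for $0<\theta\le1$. Until the chain leaves $\mathcal B$, we have $z_i=(X^n(t_i),\int_0^{t_i}X^n)$.

*Step 1: the law of $X^n$.* Conditionally on the earlier cells, couple $G(u^i_{\bar z_i})$ optimally to a Brownian motion $w_i'$. The couplings can be chosen measurably in $\bar z_i$ (Villani, 2009, Corollary 5.22). Let $c_i\le1$ be the realized cost. Concatenating the $\eta w_i'$ gives a Brownian motion $B'$. Let $X'$ solve (1.1) with driver $B'$.

Put $\zeta=\eta^2(\sum_ic_i)^{1/2}$, so that $\mathbb E\zeta=O(\eta^{r+1})$. We discard three events:

- some $c_i$ equals $1$, which has probability $O(\eta^{2r-2})=O(\eta^{r+1})$;
- $\|X'\|_\infty>K-2$, which has probability at most $Ce^{-cK^2}$, since $\sigma$ is bounded and $b$ grows linearly;
- some $\eta\sigma(\bar z_i)\|u^i_{\bar z_i}\|_\infty$ exceeds $1$, whose probability decays faster than any power of $n$.

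Suppose that $|x_i|\le K-1$ for all $i<k$. Then $|X^n|\le K$ on $[0,t_k]$ and no projection has occurred. Let $E=\mathcal D(X^n)-B'$. By the definition of the cost and the Cauchy–Schwarz inequality,

$$
\|E\|_{L^2[0,t_k]}+|E(t_k)|\le C\zeta .
$$

With base point $0$, we have $\partial_x\varphi\ge c$, $|\partial_y\varphi|+|\partial_x\beta|\le CK$ and $|\partial_y\beta|\le CK^2$ on $\mathcal B$. Put $\Delta=X^n-X'$ and $I(t)=\int_0^t|\Delta|$. Subtracting the formulas for the two drivers gives

$$
|\Delta(t)|\le C\Big(|E(t)|+KI(t)+K^2\int_0^tI\Big). \tag{3.3}
$$

Gronwall's inequality for $I+K\int_0^\cdot I$ yields $\|\Delta\|_{L^2[0,t_k]}+|\Delta(t_k)|\le e^{CK}\zeta$.

If $e^{CK}\zeta\le1$, then $|x_k|\le K-1$, and induction extends the estimate to $k=n$. In either case, $\min(1,\|\Delta\|_{L^2})\le e^{CK}\zeta$. Since $e^{CK}=n^{o(1)}$, we obtain $\mathcal W(X^n,X)\le n^{-(r+1)/2+o(1)}$.

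*Step 2: a short program for $X^n$.* Fix a small $\kappa>0$ and a large $N$. A fixed element of $\mathcal A$ can be computed on all cells at once with $O(1)$ instructions, up to any inverse-polynomial error in $L^2(\mathbb P\otimes d\theta)$. To do so, replace indicators by steep ramps. Replace point values of $B$ by averages against narrow hat functions inside the cell. Ramps and hats are built from positive parts.

By Jackson's theorem, the coefficient functions can be approximated on $\mathcal B$, to any inverse-polynomial accuracy, by polynomials of degree $n^\kappa$. The Chebyshev recursion evaluates these with $O(n^{2\kappa})$ instructions. The projection onto $\mathcal B$ is computed exactly.

We thus obtain maps $\tilde\Gamma_i$, depending only on the increments and uniform variables of cell $i$, such that $\mathbb E|\tilde\Gamma_i(z)-\Gamma_i(z)|^2\le n^{-N}$ on $\mathcal B$. For $z,z'\in\mathcal B$,

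$$
\big|\mathbb E[\Gamma_i(z)-\Gamma_i(z')]\big|\le Ch|z-z'|,\qquad
\mathbb E|\Gamma_i(z)-\Gamma_i(z')|^2\le Ch|z-z'|^2 .
$$

Indeed, the term of order $\eta$ is centered, the terms of orders $\eta$ and $\eta^2$ have Lipschitz coefficients, and $\eta^3K^C\le h$.

Now iterate on all cells simultaneously:

$$
z_i^{(0)}=z_0,\qquad z_i^{(k+1)}=z_0+\sum_{j<i}\tilde\Gamma_j(\bar z_j^{(k)}).
$$

Each $z_i^{(k)}$ depends only on the cells before $i$. Splitting the sum into its predictable and martingale parts, we find that $e_k(i)=\mathbb E|z_i^{(k)}-z_i|^2$ satisfies

$$
e_0(i)\lesssim1,\qquad e_{k+1}(i)\le Ch\sum_{j<i}e_k(j)+2n^{2-N}.
$$

Hence $e_k(i)\lesssim C^k/k!+n^{2-N}$. After $\lceil\log n\rceil$ iterations, evaluate the formula for $X^n$ with the same approximations. For large $N$, the error is negligible compared with that of Step 1.

The program has length $O(n^{2\kappa}\log n)$. Its registers are bounded by a power of $n$ when $\|B\|_\infty\le n$. Apply Lemma 2.2 with $M$ a large power of $n$, and let $\kappa\to0$ slowly. ∎

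The last lemma supplies the lower bounds. Fix $0<T_0<T_1\le T$. For $n\ge1$ and $0<\gamma\le1/4$, we now put

$$
h=\frac{T_1-T_0}{n+1},\quad t_i=T_0+ih,\quad\tau=\gamma h,\quad J_i^-=[t_i-\tau,t_i],\quad J_i^+=[t_i+\tau,t_i+2\tau].
$$

**Lemma 3.6.** *Let $X$ be a continuous process, and let $\Omega_0$ be an event of positive probability determined by $X$. Fix $\alpha>1/2$, $\alpha'>0$ and $C_0$. Suppose that, for each $\gamma$ and all large $n$, there are real functionals $\xi_1,\dots,\xi_n$ of $X$ and maps $e_i^\pm:L^2(J_i^\pm)\to\mathbb R$ such that:*

*(a) the vector $\mathbf m=(\lfloor\xi_i/\tau^\alpha\rfloor)_{i\le n}$ satisfies $\mathbb P(\Omega_0,\ \mathbf m=\mathbf k)\le(C_0\gamma^\alpha)^n$ for every $\mathbf k\in\mathbb Z^n$;*

*(b) $\mathbb E[\mathbf 1_{\Omega_0}|e_i^\pm(X)-\xi_i|]\le C_0\tau^\alpha$;*

*(c) $e_i^\pm$ is $C_0\tau^{-\alpha'}$-Lipschitz.*

*Then $S_X(\epsilon)\ge c\,\epsilon^{-1/(\alpha+\alpha'-1/2)}/\log(1/\epsilon)$ for small $\epsilon$.*

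*Proof.* The constants $C$ in this proof do not depend on $\gamma$. Let $\mathcal N$ have size $S$ and error at most $\epsilon$, and couple $B$ with $X$ at cost at most $2\epsilon$. Let $n$ be the largest integer with $\sqrt n\,\tau^{\alpha+\alpha'}\ge\epsilon$. Write $B^\pm$ for the restriction of $B$ to $\bigcup_{i=1}^nJ_i^\pm$.

We first bound the density $\mathcal L$ of the law of $(B^-,B^+)$ with respect to the product of its marginals. The increments inside the windows have the same law under both measures, so $\mathcal L$ is a ratio of Gaussian densities across the gaps. Apart from the initial factors, the numerator has $n$ gaps of length $\tau$ and $n-1$ gaps of length $h-3\tau$. The denominator has $2(n-1)$ gaps of length $h-\tau$. Hence

$$
\log\mathcal L\le\frac n2\log\frac1\gamma+Cn+\frac\chi2, \tag{3.4}
$$

where $\chi$ is the sum of the squared standardized increments in the denominator. In particular, $\mathbb E\chi=2n$.

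By Markov's inequality, the following bounds hold together on a subset of $\Omega_0$ of probability at least $\mathbb P(\Omega_0)/2$:

$$
\|B\|_\infty\le C,\qquad\chi\le Cn,\qquad\|X-\mathcal N(B)\|_{L^2}\le C\epsilon,\qquad\sum_{i,\pm}|e_i^\pm(X)-\xi_i|\le Cn\tau^\alpha .
$$

By Lemma 2.1, there are a single function $\Phi$ and a further subset $\Omega_1$ on which $\|X-\Phi(\cdot,B(\cdot))\|_{L^2}\le C\epsilon$, with

$$
\ell:=\log\frac1{\mathbb P(\Omega_1)}\le CS\log(S/\epsilon).
$$

We compute entropy $\mathsf H$ and mutual information $\mathsf I$ under $\mathbb P(\,\cdot\mid\Omega_1)$. Mutual information is at most the relative entropy with respect to any product measure. Thus (3.4) gives

$$
\mathsf I(B^-;B^+)\le\frac n2\log\frac1\gamma+Cn+\ell .
$$

On $\Omega_1$, condition (c) and the Cauchy–Schwarz inequality give

$$
\sum_i\big|e_i^\pm\big(\Phi(\cdot,B(\cdot))\big)-\xi_i\big|\le Cn\tau^\alpha+C\tau^{-\alpha'}\sqrt n\,\epsilon\le Cn\tau^\alpha .
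$$

The estimates on the left are functions of $B^\pm$ alone. Hence each of $B^-$ and $B^+$ confines $\mathbf m$ to an $\ell^1$-ball of radius $Cn$. Such a ball contains at most $e^{Cn}$ integer points, so $\mathsf H(\mathbf m\mid B^\pm)\le Cn$. Using (a), we obtain

$$
\alpha n\log\frac1\gamma-Cn-\ell\le\mathsf H(\mathbf m)\le\mathsf I(B^-;B^+)+\mathsf H(\mathbf m\mid B^-)+\mathsf H(\mathbf m\mid B^+).
$$

Therefore $(\alpha-\frac12)n\log(1/\gamma)\le Cn+2\ell$. Fix $\gamma$ so small that this forces $\ell\ge n$. Since $n\asymp\epsilon^{-1/(\alpha+\alpha'-1/2)}$, the result follows. ∎

*Proof of Theorem 3.1.* Lemmas 3.4 and 3.5 give networks of size at most $n^{1+o(1)}$ and error at most $n^{-7/2+o(1)}$. If $\partial_y\sigma\equiv0$, they give every polynomial order. This proves the upper bounds.

Now suppose that $\partial_y\sigma(z_*)\ne0$. We verify the hypotheses of Lemma 3.6 with

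$$
\xi_i=Y(t_i),\qquad\alpha=\tfrac32,\qquad\alpha'=\tfrac52 .
$$

Choose a closed rectangle $\Sigma$ around $z_*$ on which $\partial_y\sigma$ does not vanish. Choose a smooth $f$ with $f(0)=x_0$ and $(f,y_f)(T)=z_*$. With positive probability, $B$ is uniformly close to $\mathcal D(f)$. The stability estimate (3.3), applied up to an exit time, then makes $X$ uniformly close to $f$. Thus, for $T_1=T$ and $T_0$ near $T$, the event

$$
\Omega_0=\{(X,Y)(t)\in\Sigma\text{ for all }t\in[T_0,T_1]\}
$$

has positive probability.

For (a), condition on the past at $t_{i-1}$, with state $z=(x,y)\in\Sigma$. Then

$$
Y(t_i)=y+hx+\sigma(z)\int_{t_{i-1}}^{t_i}\big(B(t)-B(t_{i-1})\big)\,dt+R_i,
$$

where $R_i$ has conditional second moment at most $Ch^4$. The Gaussian term has variance at least $ch^3$. Hence $Y(t_i)$ falls in a given interval of length $\tau^{3/2}$ with conditional probability at most $C\gamma^{3/2}+Ch^4/\tau^3$. This is at most $C_0\gamma^{3/2}$ for large $n$. Successive conditioning proves (a).

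For (b) and (c), we recover $Y$ from the volatility. On a window $J=J_i^\pm=[s,s+\tau]$, put $\Delta=\tau^4$ and

$$
q(g)=\frac1{\tau\Delta}\int_s^{s+\tau-\Delta}\big(g(t+\Delta)-g(t)\big)^2dt .
$$

Then $\sqrt q$ is a seminorm bounded by $2\tau^{-5/2}\|g\|_{L^2(J)}$.

Apply Itô's formula to the squared increments of $X$. The quadratic variation contributes $\tau^{-1}\int_J\sigma^2+O(\Delta/\tau)$ to $q(X)$, and the drift contributes $O(\sqrt\Delta)$ in $L^1$. The martingale terms have variance $O(\Delta^2)$ and are orthogonal at times more than $\Delta$ apart. Their total contribution therefore has variance $O(\Delta/\tau)$. Thus

$$
\mathbb E\Big|q(X)-\frac1\tau\int_J\sigma^2(X,Y)\,dt\Big|\le C\tau^{3/2}. \tag{3.5}
$$

Extend $\sigma^2$ from $\Sigma$ to a Lipschitz function $\nu$ on $\mathbb R^2$ whose slope in $y$ has one sign and is bounded away from zero. Let $\bar g$ be the mean of $g$ over $J$. Define $e_i^\pm(g)$ as the unique solution $e$ of

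$$
\frac1\tau\int_J\nu\big(g(t),\,e+(t-t_i)\bar g\big)\,dt=\min\big(q(g),\|\sigma\|_\infty^2\big).
$$

Both sides are $C\tau^{-5/2}$-Lipschitz in $g$, which proves (c). For $t\in J$,

$$
\mathbb E\big|Y(t)-Y(t_i)-(t-t_i)\bar X\big|\le C\tau^{3/2}.
$$

Together with (3.5), this shows that on $\Omega_0$ the value $e=Y(t_i)$ solves the equation for $g=X$ up to an $L^1$ error $C\tau^{3/2}$. This proves (b). Since $\alpha+\alpha'-\frac12=\frac72$, Lemma 3.6 gives the lower bound. ∎

For a fixed initial value, the first test equation of Lee, Kim and Park satisfies (A1) and (A2) and falls under case (i).

Their second equation has volatility $c_0+c_1Y$ with $c_0,c_1>0$, which violates (A2). The lower bound in (ii) still holds for it. Take a small rectangle $\Sigma$ around $(x_0,0)$ and a small $T_1$, and let $\Omega_0$ be the event that $(X,Y)$ stays in $\Sigma$ up to $T_1$. On this event, the solution agrees on $[0,T_1]$ with that of an equation satisfying (A1) and (A2). The verification of (a)–(c) is therefore unchanged.

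### 3.2 Fractional Brownian motion

Let $B_H$ be the continuous centered Gaussian process with $B_H(0)=0$ and $\mathbb E|B_H(t)-B_H(s)|^2=|t-s|^{2H}$. Sampling it on $n$ grid points gives a path error of order $n^{-H}$. For $H>1/2$, no MFNO improves on this exponent.

**Theorem 3.7.** *Let $1/2<H<1$. For small $\epsilon$,*

$$
\frac{c\,\epsilon^{-1/H}}{\log(1/\epsilon)}\le S_{B_H}(\epsilon)\le\epsilon^{-1/H}\big(\log(1/\epsilon)\big)^C .
$$

*Proof.* For the lower bound, apply Lemma 3.6 on $[T/2,T]$, with $\Omega_0$ the whole space, $\xi_i=B_H(t_i)$, $\alpha=H$ and $\alpha'=1/2$. Let $e_i^\pm$ be the mean over $J_i^\pm$. Conditions (b) and (c) are immediate.

In the Mandelbrot–van Ness representation, the conditional variance of $B_H(t_i)$ given the driving noise up to $t_{i-1}$ is $ch^{2H}$. Successive conditioning gives (a).

For the upper bound, let $r(k)$ be the covariance of the unit increments of $B_H$. The $2n\times2n$ circulant matrix with first row $r(\min(k,2n-k))$ is nonnegative definite (Perrin et al., 2002). Its square root is circulant, with entries $a_k$ satisfying $\sum_ka_k^2=1$.

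Extract two independent standard normal variables $\xi_j,\xi_{n+j}$ from each cell, as in Step 1 of Lemma 2.2. With $h=T/n$, the variables

$$
h^H\sum_{j=0}^{2n-1}a_{i-j}\xi_j,\qquad0\le i<n,
$$

have the joint law of the increments of $B_H$ over the cells. Two uses of instruction 4 compute them, and a third computes their partial sums. This program has bounded length, and its output is within $Ch^H$ of $B_H$ in $\mathcal W$. Lemma 2.2 gives an MFNO of size at most $n(\log n)^C$. ∎

## 4 Conclusion

The cost of generating a process with an MFNO depends on where its memory enters. For (1.1), memory in the drift has subpolynomial cost, while any memory in the volatility gives the exponent $2/7$. For fBM with $H>1/2$, the exponent is $1/H$, the same as for grid sampling.

Several cases remain open. For $H<1/2$, Lemma 3.6 gives no lower bound. We have not proved the upper bound for a volatility that can vanish, and we have not treated systems with several noise components. Finally, the theorems concern the existence of networks and do not show that training finds them.
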